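\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}

\title{A short proof and a correction of the asymptotic normality theorem\\ for a Sobol index estimator in Gaussian process regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PX}{\mathbb{P}_X}
\newcommand{\PZ}{\mathbb{P}_Z}
\newcommand{\EX}{\mathbb{E}_X}
\newcommand{\EZ}{\mathbb{E}_Z}
\newcommand{\VX}{\mathrm{var}_X}
\newcommand{\tX}{\tilde{X}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\sigr}{\sigma_\varepsilon}
\newcommand{\toL}{\stackrel{\mathcal{L}}{\longrightarrow}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}

\begin{document}
\maketitle

\section{Abstract}

A Sobol index can be estimated from a Monte-Carlo sample of size $m$ drawn on a Gaussian process predictor, itself built with a simulation budget $T_m$. A theorem of Le Gratiet (2013) makes two assertions about this estimator, in terms of the size $B_T$ of the prediction error. The first is that it is asymptotically normal when $mB_{T_m}^2\to0$. We prove this in full generality and in less than a page, from the Cauchy--Schwarz inequality and the central limit theorem for independent identically distributed variables. The second is that its error exceeds a multiple of $B_{T_m}$ when $mB_{T_m}^2\to\infty$. We show that this assertion is false and we prove a corrected version, in which $B_T$ is replaced by a quantity of order $T^{-1/2}+B_T^2$.

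\paragraph{Keywords:} Sobol index, Gaussian process regression, meta-model, asymptotic normality.

\section{Introduction}

The Sobol index \cite{sobol} measures the share of the variance of a function which is due to a group of its inputs. When the function is an expensive simulator, the index is computed by Monte-Carlo sampling on a meta-model. One then wants to know how accurate the meta-model must be for the usual Gaussian confidence intervals to remain valid.

For a deterministic function, this was studied by Janon, Klein, Lagnoux, Nodet and Prieur \cite[Proposition 3.3 and Theorem 3.4]{janon}. They prove a central limit theorem around the index of the meta-model, under a uniform bound on moments of order above four, and then control the distance between the two indices. Le Gratiet \cite[Theorem 1]{LG} takes the same route when the function is a Gaussian process and the meta-model is its idealized posterior mean. His proof moves to a new probability space by Skorokhod's representation theorem, establishes sixth-moment bounds and uniform integrability, and applies the Lindeberg--Feller theorem and the Delta method. We know of no other proof of his theorem.

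In this paper, we prove the asymptotic normality without any of these steps, and without introducing the index of the meta-model. The hypothesis says that the meta-model error is $o(m^{-1/2})$ in $L^2$. Each empirical mean in the estimator is therefore within $o(m^{-1/2})$ of the same mean computed on the true function, and to the latter the ordinary central limit theorem applies. The randomness of the process is handled by extracting a subsequence.

Some ingredients have earlier sources. The regression identity (\ref{identity}) is classical, and Gamboa et al.\ \cite[Section 4.1]{gamboa} use it to obtain concentration inequalities for this estimator. Janon, Nodet and Prieur \cite{JNP} compare the model and the meta-model on a common sample in order to get certified numerical bounds.

The theorem of \cite{LG} also asserts a lower bound on the error for small budgets. \emph{That part cannot be proved, because it is false.} We disprove it and give the correct threshold, by an argument on which the short proof does not depend. Panin \cite{panin} gives a worst-case bound on the error of a Sobol index which is linear in the $L^2$ error of the meta-model, and the posterior mean turns out to do better than this. Such a gain is familiar for smooth functionals in the white noise model. Our expansion into a linear and a quadratic term is the standard one in that setting; see Castillo and Rousseau \cite[Section 3]{CR}.

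\section{The Gaussian process regression model}\label{model}

We work with the idealized model of \cite[Section 3.2]{LG}. Let $\mu$ be a probability measure on an open set $Q\subset\R^d$. We write $\ps{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and the norm of $L^2_\mu$. Let $k$ be a continuous covariance kernel with $\kappa=\sup_{x\in Q}k(x,x)<\infty$. Its Mercer decomposition is $k(x,\tilde x)=\sum_p\lambda_p\phi_p(x)\phi_p(\tilde x)$, where $(\phi_p)$ is an orthonormal basis of $L^2_\mu$, $\lambda_p\geq0$ and $\sum_p\lambda_p\leq\kappa$.

For a budget $T$ and a noise variance $\sigr^2>0$, put $\tau=\sigr^2/T$. The function of interest and its predictor are
\[
f=\sum_pf_p\phi_p,\qquad \hat z_T=\sum_p\frac{\lambda_p}{\lambda_p+\tau}(f_p+\varepsilon_p^*)\phi_p,
\]
where the variables $f_p\sim\mathcal N(0,\lambda_p)$ and $\varepsilon_p^*\sim\mathcal N(0,\tau)$ are independent and defined on $(\Omega_Z,\mathcal F_Z,\PZ)$. The coefficients of the error $e_T=f-\hat z_T$ and their variances are
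\begin{equation}\label{coeff}
\ps{e_T}{\phi_p}=\frac{\tau f_p-\lambda_p\varepsilon_p^*}{\lambda_p+\tau},\qquad v_p=\frac{\lambda_p\tau}{\lambda_p+\tau}.
\end{equation}
Since $\frac12\min(\lambda_p,\tau)\leq v_p\leq\min(\lambda_p,\tau)$, summing over $p$ gives the bounds of \cite{LGG}:
\begin{equation}\label{imse}
B_T^2/2\leq\EZ\|e_T\|^2\leq B_T^2,\qquad\text{where}\quad B_T^2=\sum_p\min(\lambda_p,\tau).
\end{equation}
Finally, $\EZ\int f^4d\mu=3\int k(x,x)^2d\mu(x)\leq3\kappa^2$, so $f\in L^4_\mu$ almost surely.

\section{Asymptotic normality of the Sobol index estimator}

We define the estimator in Subsection \ref{defs}, state the asymptotic normality in Subsection \ref{first}, and turn to small budgets in Subsection \ref{second}.

\subsection{The Sobol index and its estimator}\label{defs}

Suppose that $\mu=\mu_1\otimes\mu_2$. On a second space $(\Omega_X,\mathcal F_X,\PX)$, let $X=(X^1,X^2)$ and $\tX=(X^1,\tX^2)$, where $X^1,X^2,\tX^2$ are independent with laws $\mu_1,\mu_2,\mu_2$. Let $(X_i,\tX_i)_{i\geq1}$ be independent copies of $(X,\tX)$. If $U=u(X,\tX)$, we denote its empirical mean by $\overline U=m^{-1}\sum_{i=1}^mu(X_i,\tX_i)$.

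For $h\in L^2_\mu$, let $V(h)=\VX(h(X))$. The Sobol index of $X^1$ and its estimator are
\[
S(h)=\frac{\VX(\EX[h(X)|X^1])}{V(h)}=\frac{\mathrm{cov}_X(h(X),h(\tX))}{V(h)},\qquad
\hS_m(h)=\frac{\overline{h(X)h(\tX)}-\overline{h(X)}\cdot\overline{h(\tX)}}{\overline{h(X)^2}-\big(\overline{h(X)}\big)^2},
\]
with the convention $0/0=0$. The two forms of $S(h)\in[0,1]$ agree because $h(X)$ and $h(\tX)$ are independent and identically distributed given $X^1$. With $h_0=h-\EX[h(X)]$, we also set
\[
\gamma^2(h)=\frac{\VX\big(h_0(X)\,[h_0(\tX)-S(h)h_0(X)]\big)}{V(h)^2}.
\]

We abbreviate $V=V(f)$, $S=S(f)$ and $S_{T,m}=\hS_m(\hat z_T)$; the last two are written $S^{X^1}$ and $S^{X^1}_{T,m}$ in \cite{LG}. We let $g$ be the density of $\mathcal N(0,\gamma^2(f))$. As in \cite{LG}, it is understood that $V>0$ and $\gamma^2(f)>0$ almost surely, since otherwise $S$ or $g$ is undefined. Note that $V$, $S$ and $g$ depend on $\omega_Z\in\Omega_Z$.

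\subsection{Theorem on the asymptotic normality}\label{first}

The following is the first assertion of \cite[Theorem 1]{LG}.

\begin{theorem}\label{thm1}
If $mB_{T_m}^2\to0$, then for every interval $I\subset\R$ and every $\delta>0$,
\begin{equation}\label{clt}
\PZ\left(\left|\PX\left(\sqrt m\,(S_{T_m,m}-S)\in I\right)-\int_Ig(x)\,dx\right|>\delta\right)\xrightarrow{m\to\infty}0.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{appA}. It only uses that $f\in L^4_\mu$ almost surely and that $\sqrt m\,\|f-\hat z_{T_m}\|\to0$ in probability. It thus covers every random function and meta-model with these two properties, Gaussian or not.

\subsection{Theorem on the critical budget}\label{second}

The budget counts simulator runs and increases with $m$, so we assume here that $T_m\to\infty$. The second assertion of \cite[Theorem 1]{LG} is that $mB_{T_m}^2\to\infty$ implies
\begin{equation}\label{claim}
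\forall\delta>0,\ \exists C>0:\quad\PZ\left(\left|\PX\left(B_{T_m}^{-1}(S_{T_m,m}-S)\geq C\right)-1\right|>\delta\right)\xrightarrow{m\to\infty}0.
\end{equation}
The next theorem shows that this fails for every kernel, and that the right scale is
\[
\rho_T=\frac{\sigr}{\sqrt T}+B_T^2.
\]

\begin{theorem}\label{thm2}
Let $T_m\to\infty$.
\begin{itemize}
\item[(a)] If $mB_{T_m}^2\to\infty$, then (\ref{claim}) is false. If moreover infinitely many $\lambda_p$ are positive, then $B_{T_m}^{-1}(S_{T_m,m}-S)\to0$ in probability under $\PZ\otimes\PX$.
\item[(b)] If $m\rho_{T_m}^2\to0$, then the conclusion of Theorem \ref{thm1} holds.
\item[(c)] Suppose that $S$ is not almost surely constant. Then the condition in (b) is also necessary. Furthermore, if $m\rho_{T_m}^2\to\infty$, then for every $\delta>0$ there is $C>0$ such that
\begin{equation}\label{corrected}
\limsup_{m\to\infty}\PZ\left(\left|\PX\left(\rho_{T_m}^{-1}|S_{T_m,m}-S|\geq C\right)-1\right|>\delta\right)\leq\delta.
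\end{equation}
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{appB}. Part (c) preserves what (\ref{claim}) was meant to express: below the critical budget, the meta-model error dominates the Monte-Carlo error.

The argument for (\ref{claim}) in \cite[Section A.2.3]{LG} has two gaps. It applies the lower bound in (\ref{imse}) to each realization, although that bound concerns an expectation. It also needs a combination of correlations between $f$ and $e_T$ to stay above a positive constant, which is not established. In \cite[Theorem 3.4]{janon}, it is an explicit hypothesis that the corresponding quantity does not tend to zero.

\section{Examples of critical budgets}

Let $\mu$ be uniform on $(0,1)^d$, with $X^1$ and $X^2$ both of positive dimension.

\subsection{Stationary kernels}

Suppose that $k$ is stationary with a positive spectral density $\psi$, as are the Gaussian and tensorised Mat\'ern kernels. For $h\neq0$ in $L^2_\mu$,
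\[
\iint k(x,y)h(x)h(y)\,d\mu(x)d\mu(y)=\int\left|\int e^{i\xi\cdot x}h(x)\,d\mu(x)\right|^2\psi(\xi)\,d\xi>0,
\]
so all the $\lambda_p$ are positive. With $T_m=m$ we get $mB_{T_m}^2=\sum_p\min(m\lambda_p,\sigr^2)\to\infty$. By Theorem \ref{thm2}(a), this is an explicit counterexample to the second assertion of \cite{LG}.

These kernels also satisfy the hypothesis of Theorem \ref{thm2}(c). Indeed, the law of $f$ has full support in $L^2_\mu$, while $S(\cdot)$ is continuous on $\{V(\cdot)>0\}$ and takes both values $0$ and $1$ there.

\subsection{Kernels with fast eigenvalue decay}

Suppose that $\sum_p\sqrt{\lambda_p}<\infty$. Since $\min(\lambda_p,\tau)/\sqrt\tau\leq\min(\sqrt{\lambda_p},\sqrt\tau)$, dominated convergence gives $B_T^2=o(T^{-1/2})$. The condition $m\rho_{T_m}^2\to0$ then reduces to
\[
T_m/m\to\infty.
\]
By the eigenvalue estimates recalled in \cite[Section 5]{LG}, this covers the Gaussian kernels, for which $\lambda_p\leq c'\exp(-cp^{1/d})$. It also covers the tensorised Mat\'ern kernels with $\nu>1/2$, for which $\lambda_p$ is of order $p^{-(2\nu+1)}$ up to logarithmic factors. For the latter, Theorem \ref{thm1} asks for a budget larger than $m^{1+1/(2\nu)}$, whereas $T_m=m\log m$ is already enough.

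\section{Conclusion}

Under the condition $mB_{T_m}^2\to0$, the meta-model can be replaced by the true function inside each empirical mean, and the asymptotic normality follows from the ordinary central limit theorem. This condition is sufficient but, in general, not necessary. When the index is not deterministic under the prior, the exact condition is $m/T_m+mB_{T_m}^4\to0$.

\appendix

\section{Proof of Theorem \ref{thm1}}\label{appA}

We first treat deterministic functions, and then let them depend on $\omega_Z$.

\subsection{Convergence for deterministic functions}

To a function $h\in L^2_\mu$ and a number $s$ we associate the centered variables
\[
Y=h_0(X),\qquad R=h_0(\tX)-s\,h_0(X),
\]
and the vector $U=(Y,R,Y^2,YR)$. The empirical covariance is bilinear and ignores additive constants. Hence, whenever the denominator is nonzero,
\begin{equation}\label{identity}
\hS_m(h)-s=\frac{\overline{YR}-\overline Y\cdot\overline R}{\overline{Y^2}-(\overline Y)^2}.
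\end{equation}
If $s=S(h)$, then $YR$ is centered too.

\begin{lemma}\label{lem1}
Let $h\in L^4_\mu$ with $V(h)>0$, and let $h_m\in L^2_\mu$. If $\sqrt m\,\|h_m-h\|\to0$ along some sequence of integers $m\to\infty$, then along that sequence
\[
\sqrt m\,\big(\hS_m(h_m)-S(h)\big)\toL\mathcal N(0,\gamma^2(h)).
\]
\end{lemma}

\begin{proof}
Take $s=S(h)$. Let $Y,R,U$ be associated to $(h,s)$, and $Y_m,R_m,U_m$ to $(h_m,s)$. The differences $Y_m-Y$ and $R_m-R$ have norm at most $2\|h_m-h\|=o(m^{-1/2})$ in $L^2(\PX)$. Write
\[
Y_mR_m-YR=(Y_m-Y)R_m+Y(R_m-R),\qquad Y_m^2-Y^2=(Y_m-Y)(Y_m+Y).
\]
The triangle and Cauchy--Schwarz inequalities then give
\[
\EX\big|\overline{U_m}-\overline U\big|\leq\EX|U_m-U|=o(m^{-1/2}).
\]
The vector $U$ does not depend on $m$, is square integrable, and has mean $(0,0,V(h),0)$. Applying the central limit theorem to each of its coordinates, we deduce that
\begin{equation}\label{means}
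\overline{Y_m},\ \overline{R_m}=O_{\PX}(m^{-1/2}),\qquad\overline{Y_m^2}\xrightarrow{\PX}V(h),\qquad\sqrt m\;\overline{Y_mR_m}\toL\mathcal N(0,\VX(YR)).
\end{equation}
Since $\gamma^2(h)=\VX(YR)/V(h)^2$, the result follows from (\ref{identity}), applied to $(h_m,s)$, and Slutsky's lemma.
\end{proof}

\subsection{Convergence in $\PZ$-probability}

Recall that random variables tend to $0$ in probability if and only if every subsequence has a further subsequence which tends to $0$ almost surely.

By (\ref{imse}), $\EZ[m\|e_{T_m}\|^2]\leq mB_{T_m}^2\to0$. Every subsequence therefore has a further subsequence along which $\sqrt m\,\|\hat z_{T_m}-f\|\to0$ almost surely. For almost every $\omega_Z$, Lemma \ref{lem1} applies along it with $h=f$ and $h_m=\hat z_{T_m}$, and yields
\[
\PX\left(\sqrt m\,(S_{T_m,m}-S)\in I\right)-\int_Ig(x)\,dx\longrightarrow0.
\]
So this difference tends to $0$ in $\PZ$-probability along the whole sequence, which is (\ref{clt}). \qed

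\section{Proof of Theorem \ref{thm2}}\label{appB}

We now need the index $S_T=S(\hat z_T)$ of the meta-model. We study separately the Monte-Carlo error $S_{T,m}-S_T$ and the meta-model error $S_T-S$. Note that $B_T\to0$ as $T\to\infty$, by dominated convergence.

\subsection{The Monte-Carlo error}

\begin{lemma}\label{lem2}
If $T_m\to\infty$, then, with the supremum taken over all intervals,
\[
\sup_I\left|\PX\left(\sqrt m\,(S_{T_m,m}-S_{T_m})\in I\right)-\int_Ig(x)\,dx\right|\xrightarrow{\PZ}0.
\]
In particular, $\sqrt m\,(S_{T_m,m}-S_{T_m})$ is bounded in probability under $\PZ\otimes\PX$.
\end{lemma}

\begin{proof}
The variable $e_T(x)$ is centered Gaussian with variance $\sum_pv_p\phi_p(x)^2\leq\kappa$. Hence $\EZ\int e_T^4\,d\mu\leq3\kappa B_T^2\to0$. By the subsequence criterion, we may fix $\omega_Z$ and assume that $h_m=\hat z_{T_m}$ tends to $h=f$ in $L^4_\mu$.

Let $U$ be associated to $(h,S(h))$ as before, and let $U_m$ now be associated to $(h_m,S(h_m))$. As $S(h_m)\to S(h)$, we have $Y_m\to Y$ and $R_m\to R$ in $L^4(\PX)$, and so $U_m\to U$ in $L^2(\PX)$. By independence of the sample,
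\[
m\,\EX\big|(\overline{U_m}-\EX U_m)-(\overline U-\EX U)\big|^2\leq\EX|U_m-U|^2\to0.
\]
Since $\EX U_m=(0,0,V(h_m),0)$ and $V(h_m)\to V(h)$, the relations (\ref{means}) hold again. By (\ref{identity}), $\sqrt m\,(\hS_m(h_m)-S(h_m))\toL\mathcal N(0,\gamma^2(h))$. Finally, convergence in law to a continuous distribution is uniform over intervals \cite[Lemma 2.11]{vaart}.
\end{proof}

\subsection{Upper bound on the meta-model error}

Let $\Pi h=h_0$ and $Ph=\EX[h_0(X)|X^1]$. These are orthogonal projections of $L^2_\mu$ with $P\leq\Pi$, and $S(h)=\|Ph\|^2/\|\Pi h\|^2$. The operator $A_h=P-S(h)\Pi$ is therefore self-adjoint, has norm at most $1$, and satisfies $\ps{h}{A_hh}=0$. Writing $z=\hat z_T$ and $e=e_T$, so that $f=z+e$, we obtain
\begin{equation}\label{expand}
V\,(S-S_T)=\ps{f}{A_zf}=2\ps{A_zz}{e}+\ps{e}{A_ze}.
\end{equation}
By (\ref{coeff}), $\ps{e}{\phi_p}$ is uncorrelated with $f_p+\varepsilon_p^*$. The jointly Gaussian elements $e$ and $z$ are thus independent. Given $z$, the variable $\ps{A_zz}{e}$ has law $\mathcal N(0,\tau w_T^2)$, where
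\[
w_T^2=\sum_p\frac{\lambda_p}{\lambda_p+\tau}\ps{A_zz}{\phi_p}^2\leq\|z\|^2.
\]
Since $\EZ\|z\|^2\leq\EZ\|f\|^2\leq\kappa$ and $|\ps{e}{A_ze}|\leq\|e\|^2$, it follows that
\begin{equation}\label{upper}
\EZ\big[V\,|S-S_T|\big]\leq2\sqrt{\kappa\tau}+B_T^2,\qquad\text{and hence}\qquad S_T-S=O_{\PZ}(\rho_T).
\end{equation}

\paragraph{Proof of (a) when infinitely many $\lambda_p$ are positive.}
In this case $B_T^2/\tau=\sum_p\min(\lambda_p/\tau,1)\to\infty$, so $\rho_T=o(B_T)$. By Lemma \ref{lem2} and (\ref{upper}),
\[
S_{T_m,m}-S=O_{\PZ\otimes\PX}\big(m^{-1/2}+\rho_{T_m}\big)=o_{\PZ\otimes\PX}(B_{T_m}).
\]
For every $C>0$, the $\PX$-probability in (\ref{claim}) then tends to $0$ in $L^1(\PZ)$. For $\delta<1$, the $\PZ$-probability in (\ref{claim}) therefore tends to $1$ instead of $0$. The case of finite rank is treated at the end of Subsection \ref{lowersec}.

\paragraph{Proof of (b).}
The variable $\beta_m=\sqrt m\,(S_{T_m}-S)$ depends only on $\omega_Z$, so Lemma \ref{lem2} gives
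\begin{equation}\label{shift}
\PX\left(\sqrt m\,(S_{T_m,m}-S)\in I\right)=\int_{I-\beta_m}g(x)\,dx+o_{\PZ}(1).
\end{equation}
If $m\rho_{T_m}^2\to0$, then $\beta_m\to0$ in probability by (\ref{upper}), and (\ref{clt}) follows.

\subsection{Lower bound on the meta-model error}\label{lowersec}

We use the diagonalization of Gaussian quadratic forms. Let $\xi$ be a centered Gaussian element of $L^2_\mu$ with covariance operator $\Sigma$, and let $M$ be bounded and self-adjoint. Let $(u_j)$ be an orthonormal eigenbasis of the trace-class operator $\Sigma^{1/2}M\Sigma^{1/2}$, with eigenvalues $c_j$. If the $N_j$ are independent standard Gaussian variables, $\xi$ has the law of $\sum_jN_j\Sigma^{1/2}u_j$, and so
\begin{equation}\label{quad}
\ps{\xi}{M\xi}\stackrel{\mathcal L}{=}\sum_jc_jN_j^2.
\end{equation}

Let $H$ be the closed span of the $\phi_p$ with $\lambda_p>0$, so that $f\in H$ almost surely. Let $w$ be the norm of the projection of $A_ff$ on $H$, and let $N$ be a standard Gaussian variable independent of all the others.

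\begin{lemma}\label{lem3}
Every sequence $T\to\infty$ has a subsequence along which
\begin{equation}\label{limit}
\frac{S-S_T}{\rho_T}\toL\frac{2twN+a-bS}{V},
\end{equation}
for some constants $t,a,b\in[0,1]$ with $t+2b\geq1$. If $B_T^2=o(T^{-1/2})$, then $(t,a,b)=(1,0,0)$.
\end{lemma}

\begin{proof}
Put $a_T=\EZ\|Pe\|^2$ and $b_T=\EZ\|\Pi e\|^2$. The covariance operator of $e$ has norm at most $\tau$, so (\ref{imse}) gives
\[
a_T\leq b_T\leq B_T^2,\qquad b_T=\EZ\|e\|^2-\EZ\ps{e}{1}^2\geq B_T^2/2-\tau.
\]
Thus $(\sqrt\tau,a_T,b_T)/\rho_T$ converges along a subsequence to a triple $(t,a,b)$ with the stated properties.

Apply (\ref{quad}) with $\xi=e$ and $M=P$ or $\Pi$. The $c_j$ lie in $[0,\tau]$ and their sum is at most $B_T^2$. So $\|Pe\|^2$ and $\|\Pi e\|^2$ have variance at most $2\tau B_T^2=o(\rho_T^2)$. Since $V(z)\to V$ in probability, (\ref{expand}) and (\ref{upper}) yield
\[
\frac{S-S_T}{\rho_T}=\frac{2\ps{A_zz}{e}+a_T-b_TS_T}{\rho_TV(z)}+o_{\PZ}(1).
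\]
By conditioning on $z$, we may replace $\ps{A_zz}{e}$ by $\sqrt\tau\,w_TN$ without changing the law of the fraction on the right. As $z\to f$ in $L^2_\mu$ in probability, we have $S_T\to S$ and $A_zz\to A_ff$ in probability. As $\lambda_p/(\lambda_p+\tau)$ increases to $\mathbf 1_{\lambda_p>0}$, we also have $w_T\to w$ in probability. This proves (\ref{limit}).
\end{proof}

\begin{lemma}\label{lem4}
If $S$ is not almost surely constant, then
\begin{equation}\label{lower}
\lim_{c\downarrow0}\ \limsup_{T\to\infty}\ \PZ\big(|S_T-S|\leq c\rho_T\big)=0.
\end{equation}
\end{lemma}

\begin{proof}
First, $S$ has no atom. Indeed, $S=s$ means that $\ps{f}{(P-s\Pi)f}=0$. By (\ref{quad}), this event has probability $1$ if all the $c_j$ vanish and probability $0$ otherwise. The hypothesis excludes the first case.

Second, $w>0$ almost surely. Consider the set $\mathcal C$ of those $h\in H$ with $V(h)>0$ and $A_hh\perp H$. For $h,h'\in\mathcal C$,
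\[
S(h)\ps{\Pi h}{\Pi h'}=\ps{Ph}{h'}=S(h')\ps{\Pi h}{\Pi h'}.
\]
Distinct values of $S(\cdot)$ on $\mathcal C$ thus give orthogonal nonzero vectors $\Pi h$. By separability there are at most countably many such values. Since $S$ has no atom, $\PZ(w=0)=\PZ(f\in\mathcal C)=0$.

It follows that the limit in (\ref{limit}) is almost surely nonzero. If $t>0$, it is a nondegenerate Gaussian variable given $f$. If $t=0$, then $b>0$ and $\PZ(S=a/b)=0$.

If (\ref{lower}) failed, there would be $c_n\to0$ and $T'_n\to\infty$ for which the probability in (\ref{lower}) stays above some $\eta>0$. Any limit law of $(S-S_{T'_n})/\rho_{T'_n}$ would then give mass at least $\eta$ to $\{0\}$, contradicting Lemma \ref{lem3} and the previous paragraph.
\end{proof}

\paragraph{Proof of (c).}
If (\ref{clt}) holds for $I=(-\infty,0]$ and all $\delta>0$, then (\ref{shift}) forces $\beta_m\to0$ in probability. By (\ref{lower}), this is impossible if $\sqrt m\,\rho_{T_m}$ is bounded away from $0$ along a subsequence. So the condition in (b) is necessary.

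Now let $m\rho_{T_m}^2\to\infty$ and $\delta>0$. By (\ref{lower}), we can choose $C>0$ such that the events $E_m=\{|S_{T_m}-S|\leq2C\rho_{T_m}\}$ satisfy $\limsup\PZ(E_m)\leq\delta$. Outside $E_m$,
\[
\PX\big(|S_{T_m,m}-S|<C\rho_{T_m}\big)\leq\PX\big(\sqrt m\,|S_{T_m,m}-S_{T_m}|>C\sqrt m\,\rho_{T_m}\big).
\]
The right-hand side tends to $0$ in $\PZ$-probability by Lemma \ref{lem2}, which proves (\ref{corrected}).

\paragraph{Proof of (a) when finitely many $\lambda_p$ are positive.}
If their number is $r$, then $B_T^2=r\tau$ for large $T$, and $\rho_T/B_T\to r^{-1/2}$. Since $mB_{T_m}^2\to\infty$, Lemmas \ref{lem2} and \ref{lem3} show that $B_{T_m}^{-1}(S_{T_m,m}-S)$ converges in law under $\PZ\otimes\PX$ to the symmetric variable $2wN/(V\sqrt r)$. The probability that it is at least $C>0$ thus has upper limit at most $1/2$. But (\ref{claim}) with $\delta=1/4$ would give this probability a lower limit of at least $3/4$. \qed

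\paragraph{Remark.}
When $B_T^2=o(T^{-1/2})$, the limit $2wN/V$ in (\ref{limit}) is symmetric and gives positive mass to every neighbourhood of $0$. So in (\ref{corrected}) one can neither drop the absolute value around $S_{T_m,m}-S$ nor replace the right-hand side by $0$.

\end{document}
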